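# Regression on Neighboring Markers and a Second Phase Change in Eigenanalysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patterson, Price and Reich correct principal components analysis for linkage disequilibrium (LD) by replacing each marker with its residual after regression on the $k$ preceding markers. We ask what this does to the population structure being sought. Take $m$ individuals, $n$ markers, two equally sampled populations at divergence $F$, and $k/m$ bounded away from 1. In the Gaussian model, with any LD pattern common to the populations, the correction changes the informative eigenvalue from $1+mF$ to $(1+mF)/(1+kF)^2$, up to relative error $O(F)$. For unlinked Gaussian markers with $n/m\to\infty$ and $F\to0$, we find the sharp conditions for recovering the axis of variation. If $k\gg\sqrt m$ and $\lim k/m<1/2$, there are two phase changes. Structure appears at an explicit multiple of the usual threshold $1/\sqrt{mn}$. It disappears again near $F=(m-2k)/k^2$, however many markers are typed, and at larger divergence it returns in the *last* principal component. We prove the same eigenvalue map for unlinked common genotypes from several weakly diverged populations, when $k\gg\log m$ and $m\log m\ll n\le e^{o(m)}$. There it can reverse the order of the components.

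## Synopsis

Markers can be correlated because they are linked, or because the sample mixes populations. A regression designed to remove the first kind of correlation also acts on the second. With a long regression window it can remove too much, so that strong structure is missed while weak structure is found. This paper calculates when that happens in standard models with many more markers than individuals.

## Introduction

Patterson, Price and Reich [1] argued that principal components analysis (PCA) of genetic data has a sharp detection threshold. Two populations, sampled equally, become visible when their divergence $F=F_{ST}$ exceeds $1/\sqrt{mn}$. The underlying theory is that of spiked covariance matrices [2–4], and separation of eigenvalues for genotype data is studied in [5]. In this theory, greater divergence makes detection easier.

The theory concerns unlinked markers. For linked markers, [1] proposes regressing each column of the data on the previous $k$ columns and analyzing the residuals. Its simulations, with $k\le5$, check that this preserves the null distribution. Later work on LD has developed other remedies, including weighting and pruning [6,7]. We know of no analysis of the spectrum of the residuals when structure is present.

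Such an analysis is needed because the regression is fitted to the same individuals whose structure is in question. Every regressor carries some of the axis of variation, so enough regressors will predict that axis and subtract it.

We show that the result is not a simple loss of power. The corrected eigenvalue first rises with divergence, then falls, and eventually passes below the noise. We locate both transitions and compute the accuracy of the eigenvectors. For windows as short as those in [1], the original threshold is unchanged.

The closest mathematical work concerns a single regression. Dereziński et al. [8] approximate the mean of a random residual projection $Q$. The bias formula of Hastie et al. [9] for minimum-norm least squares evaluates $Q\Sigma Q$ for well-conditioned $\Sigma$, and already contains the function $l/(1+tl)^2$ that appears below. We need this mean with large eigenvalues allowed and with an error that vanishes with $F$. The main new task is the sum over $n$ overlapping regressions. Its terms are dependent, and their dependence changes both the width of the noise spectrum and the thresholds.

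## Results

Let $x_{1-k},\dots,x_n$ be the columns of the data, of which the first $k$ serve only as regressors. The *window* of marker $j$ is $x_{j-k},\dots,x_{j-1}$. Let $Q_j$ project onto the orthogonal complement of the window. The corrected analysis, Equation 12 of [1], diagonalizes

$$X=\sum_{j=1}^n r_jr_j',\qquad r_j=Q_jx_j .$$

Throughout, $\kappa=k/m$ is bounded away from 1, and

$$\psi(l)=\frac{l}{(1-\kappa+\kappa l)^2}.\tag{1}$$

In the *Gaussian model* each column is $N(0,\Sigma)$ with $\Sigma=I+mF\,vv'$. The unit vector $v$ is the axis of variation, and $l=1+mF$ is its eigenvalue, as in Equation 11 of [1]. In this model we ignore the one dimension lost by centering.

### What the Regression Does to an Axis

Theorem 1 shows that $EX$ is proportional to $I+(\tilde l-1)vv'$, where

$$\tilde l=\frac{1+mF}{(1+kF)^2}\,(1+O(F)).\tag{2}$$

The leading factor is $\psi(l)$. The number $\tilde l$ is exactly the same for every LD pattern, provided the covariance of the data is the product of a covariance between individuals and one between markers.

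For $0<\kappa<1/2$, the function $\psi$ rises from 1 to a maximum of $1/(4\kappa(1-\kappa))$ and then decreases. It returns to 1 at

$$F_*=\frac{m-2k}{k^2}.\tag{3}$$

For example, let $m=1000$ and $k=200$. Divergences $.001$, $.003$, $.015$ and $.05$ have uncorrected eigenvalues $2$, $4$, $16$ and $51$. The corresponding values of $\psi$ are $1.39$, $1.56$, $1$ and $0.42$.

### The Noise and the Effective Number of Markers

Now take unlinked Gaussian markers, with $m\to\infty$, $n/m\to\infty$ and $F\to0$. Set

$$V=1-4\kappa-2\log(1-\kappa).\tag{4}$$

Without structure, the centered and scaled spectrum of $X$ is a semicircle with no outliers. The effective number of markers defined in [1] is asymptotically $n/V$ (Theorem 2).

The minimum of $V$ is $2\log2-1$, attained at $\kappa=1/2$. So the effective number can be $2.59$ times the actual number. This happens because each residual avoids the directions used by its predecessors, which makes the spectrum narrower than for independent columns.

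### Two Phase Changes

Under the same assumptions, Theorem 2 gives the following picture.

*Suppose $k\gg\sqrt m$ and $\lim\kappa<1/2$. The first principal component becomes correlated with the axis when*

$$F\sqrt{mn}>\frac{\sqrt V}{1-2\kappa}.\tag{5}$$

*It loses this correlation in a band around $F_*$, given by*

$$|\tilde l-1|<(2-w_*)\sqrt{mV/n},\tag{6}$$

*where neither end of the spectrum has an outlier. Beyond the band, the axis is found by the last principal component.*

The constant $w_*\in[0,1]$ is given in Equation 10 below. The first threshold (5) also holds for shorter windows, and reduces to that of [1] when $k=o(m)$. If $\lim\kappa>1/2$, the first component is asymptotically uncorrelated with the axis along every sequence $F\to0$.

**Table 1.** Values of the Limiting Formulas

| $\kappa$ | Effective/actual markers | First threshold, $F\sqrt{mn}$ | Second threshold, $mF_*$ | $w_*$ |
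|---|---|---|---|---|
| 0.1 | 1.23 | 1.13 | 80 | 0.08 |
| 0.2 | 1.55 | 1.34 | 15 | 0.22 |
| 0.3 | 1.95 | 1.79 | 4.44 | 0.42 |
| 0.4 | 2.37 | 3.25 | 1.25 | 0.71 |

### Genotypes and Several Populations

Theorem 3 treats unlinked binomial genotypes at common markers, centered and normalized as in [1], from a fixed number of weakly diverged populations. It requires $k\gg\log m$ and $m\log m\ll n\le e^{o(m)}$. To leading order, the correction keeps every axis and replaces its eigenvalue $l$ by $\psi(l)$.

For two eigenvalues $l_1>l_2\ge1$,

$$\psi(l_1)<\psi(l_2)\iff k>\frac{m}{1+\sqrt{l_1l_2}}.\tag{7}$$

So the two strongest axes are the first to change places as the window grows. Taking $l_2=1$ shows that an axis sinks below the noise once $k>m/(1+\sqrt{l_1})$.

## Discussion

For small divergence, the effect of the correction is governed by $kF$ and $k^2F/m$. The first measures shrinkage of the eigenvalue, and the second decides whether a strong axis survives. The short windows recommended in [1] are safe from the second phase change. Denser genotyping invites longer windows, however, and extra markers only narrow the band (6) without moving its center. An analyst using a long window should compare $k$ with $m/(1+\sqrt{l_1})$ and inspect both ends of the spectrum.

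Our results have three limits. The sharp thresholds are proved for unlinked Gaussian markers, while for linked markers and for genotypes we obtain the eigenvalue map. We locate the spectral edges but do not prove Tracy–Widom fluctuations there. We also leave open the spectrum when $k$, $m$ and $n$ are all comparable.

## Mathematical Details

Fix $\epsilon_0>0$, and assume $k\ge1$ and $m-k\ge\max(2,\epsilon_0m)$. Put $t=\kappa/(1-\kappa)$. The letter $C$ denotes constants independent of $m,n,k,F$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Standard facts about nets, sub-Gaussian vectors, singular values and concentration on the sphere are in [10].

### The Residual Projection

**Lemma 1.** *Split the space of individuals into two orthogonal parts, and write the window as $\binom{\Phi}{Z}$, with $Z$ of full column rank. Let $Q^Z$ project off the columns of $Z$. Put $J=Z(Z'Z)^{-1}\Phi'$ and $q=(I+J'J)^{-1}$. Then*

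$$Q=\begin{pmatrix}0&0\\0&Q^Z\end{pmatrix}+\binom{I}{-J}\,q\,\binom{I}{-J}' .$$

**Proof:** Both terms are orthogonal projections. Their ranges are orthogonal to each other since $Q^ZJ=0$, and to the window since $Z'J=\Phi'$. Their ranks add to that of $Q$. ∎

For independent Gaussian columns, put $d=m-1$ and write $x_j=(\sqrt l\,u_j,z_j)$, where $u_j\in\mathbb R$ and $z_j\in\mathbb R^d$ are standard normal and the first coordinate is along $v$. For a set $\mathcal I$ of at most $k$ markers, let $h_{\mathcal I}$ be the shortest solution of $z_i'h=u_i$, $i\in\mathcal I$. Write $h_j$ when $\mathcal I$ is the window of $j$. Then $J=\sqrt l\,h_j$, and Lemma 1 gives

$$r_j=(y_j,\ \rho_j-\delta_j),\qquad y_j=\sqrt l\,q_je_j,\qquad \delta_j=\sqrt l\,y_jh_j,\tag{8}$$

where

$$\rho_j=Q^Zz_j,\qquad e_j=u_j-h_j'z_j,\qquad q_j=(1+l|h_j|^2)^{-1}.$$

Given the past, $\rho_j$ and $e_j$ are independent centered Gaussians. Thus $e_j=(1+|h_j|^2)^{1/2}\xi_j$, where $\xi_j$ is standard normal and independent of the past. By the usual formula for Hotelling's statistic, $|h_j|^2$ has the law of a ratio $\chi^2_k/\chi^2_{m-k}$ of independent variables.

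### The Mean of the Corrected Matrix

**Theorem 1.** *Let the data be centered and jointly Gaussian with $Ex_ix_j'=\Gamma_{ij}\Sigma$, where $\Gamma$ is any positive definite correlation matrix and $0\le F\le1$. Let $\sigma_j^2$ be the residual variance, under $\Gamma$, of marker $j$ given its window. Then*

$$Er_jr_j'=\sigma_j^2\,\beta\,\big(I+(\tilde l-1)vv'\big),$$

*where $\beta$ and $\tilde l$ depend only on $m,k,F$, and uniformly*

$$\beta=1-\kappa+O(F),\qquad \tilde l=\psi(l)(1+O(F)).$$

*If $m,k,F$ are fixed, $\Gamma$ has bounded bandwidth and $\sum\sigma_j^2\to\infty$, then $X/\sum\sigma_j^2\to\beta(I+(\tilde l-1)vv')$ in probability.*

**Proof:** The column $x_j$ is a linear combination of its window plus $\sigma_j$ times an independent $N(0,\Sigma)$ vector. Hence $Er_jr_j'=\sigma_j^2E[Q_j\Sigma Q_j]$. In law, the window is a matrix of independent $N(0,\Sigma)$ columns multiplied on the right by an invertible matrix. This does not change its span, so we may take $\Gamma=I$. Invariance under orthogonal maps fixing $v$ gives the stated form of the mean.

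Put $\theta=mF$ and $Y=|h_j|^2/(1+|h_j|^2)$, which is Beta$(k/2,(m-k)/2)$. Then $q=v'Qv=(1-Y)/(1+\theta Y)$, and

$$v'Q\Sigma Qv=q+\theta q^2=\frac{l(1-Y)}{(1+\theta Y)^2},\qquad \operatorname{Tr}Q\Sigma Q=m-k+\theta q .$$

Subtracting gives $(m-1)\beta=m-k-Eq+\theta E[q(1-q)]$. So $\beta\ge\epsilon_0/2$. Since $|q-(1-Y)|\le\theta$, we also get $\beta=1-\kappa+O(F)$.

Absorb the factor $1-Y$ into the Beta density. With $Y_*$ distributed as Beta$(k/2,(m-k)/2+1)$,

$$\beta\tilde l=(1-\kappa)\psi(l)\,Es^2,\qquad s=\frac1{1+\Delta},\qquad \Delta=\frac{\theta(Y_*-\kappa)}{1+kF}.$$

Beta moments give $|E\Delta|\le2F$ and $(E\Delta^4)^{1/2}\le CkF^2/(1+kF)^2\le CF$.

Also $Es^4\le C$. For $k<10$ this follows from $s\le1+k$, and for $k\ge10$ from $s\le\max(1,\kappa/Y_*)$. The identity $s^2=1-2\Delta+\Delta^2(2s+s^2)$ and Cauchy–Schwarz now yield $Es^2=1+O(F)$.

For the last assertion, residuals a sufficiently large fixed distance apart are independent, and $E|r_j|^4=O(\sigma_j^4)$. Since $\sigma_j\le1$, every entry of $X$ has variance $O(\sum\sigma_j^2)$. ∎

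### The Spectrum of the Corrected Matrix

Define

$$\phi=\frac{-\log(1-\kappa)-\kappa}{\kappa^2},\qquad c=\frac{l}{1-\kappa+\kappa l},\qquad V_c=1-2c\kappa+2c^2\kappa^2\phi,$$

with $\phi=1/2$ at $\kappa=0$. Then $V=V_1$, $c^2=l\psi(l)$ and $c\kappa\le1$. Set

$$W=\frac{X-n\beta I}{\beta\sqrt{mnV}},\qquad \mu=(\tilde l-1)\sqrt{\frac n{mV}},\qquad w=\frac{V_c}{V},\tag{9}$$

so that $EW=\mu vv'$ for independent columns. For $\kappa\le1/2$ put

$$w_*=1-\frac{2(1-2\kappa)(1-\phi)}{V}.\tag{10}$$

The effective number of markers, Equation 25 of [1], is

$$\hat n=\frac{(m+2)(\operatorname{Tr}X)^2}{m\operatorname{Tr}X^2-(\operatorname{Tr}X)^2}.$$

**Theorem 2.** *Let the columns be independent $N(0,\Sigma)$. Suppose $m\to\infty$, $n/m\to\infty$, $F\to0$ (possibly $F=0$) and $\kappa\to\kappa_0<1$. Let $\lambda_1$ be the largest eigenvalue of $W$, with unit eigenvector $\hat v$. Random quantities below converge in probability.*

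1. *Suppose $\mu\to\mu_0\in\mathbb R$ and $w\to w_0$. Then $0\le w_0\le1$, the empirical spectral distribution of $W$ tends to the semicircle law on $[-2,2]$, and $\hat nV/n\to1$.*

2. *If in addition $\mu_0<2-w_0$, then $\lambda_1\to2$ and $(v'\hat v)^2\to0$.*

3. *If instead $\mu_0>2-w_0$, let $\zeta>1$ solve $\zeta^2-\mu_0\zeta+1-w_0=0$. Then*
$$\lambda_1\to\zeta+\frac1\zeta,\qquad (v'\hat v)^2\to\frac{\zeta^2-1}{\zeta^2-1+w_0}.$$

4. *If $\mu\to+\infty$, then $(v'\hat v)^2\to1$.*

*The same statements hold with $(-W,-\mu)$ in place of $(W,\mu)$, and so describe the last principal component.*

To read off the thresholds, note that Theorem 1 gives

$$\tilde l-1=\frac{F\,[\,m-2k-k^2F+O(1+mF)\,]}{(1+kF)^2}.$$

If $F\sqrt{mn}$ has a finite limit, then $w\to1$ and $\mu=F\sqrt{mn}\,(1-2\kappa)/\sqrt V+o(1)$. This gives (5). If $k\gg\sqrt m$ and $\kappa_0<1/2$, the bracket changes sign at $F_*(1+o(1))$. There $w\to w_*$, as we show below, which gives (6).

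The proof needs two lemmas, both under the standing assumptions of Theorem 2. Write $\psi=\psi(l)$, and note that $l=o(m)$. By (8), $y_j^2=s_j\xi_j^2$ with $s_j=lq_j^2(1+|h_j|^2)$. Put $\bar q=(1+lt)^{-1}$ and $\bar s=(1-\kappa)\psi$, so that

$$l\bar q^2=(1-\kappa)^2\psi,\qquad \bar s=c\bar q .$$

Both $q_j/\bar q$ and $s_j/\bar s$ tend to 1 in every $L^p$ with $p$ finite. To see this, pass to a subsequence. If $k$ is bounded, then $l|h_j|^2\to0$ in every $L^p$. If $k\to\infty$, then $|h_j|^2/t$ and its reciprocal tend to 1 in every $L^p$. Consequently, in every $L^p$,

$$|h_j|^2=O(\kappa),\qquad y_j^2=O(\psi),\qquad |\delta_j|^2=O(l\kappa\psi),\qquad\text{and also}\quad l\kappa^2\psi\le1.\tag{11}$$

Residuals more than $k$ markers apart are independent. A sum of $n$ stationary terms with this property, taking values in a Hilbert space, has variance at most $(2k+1)n$ times that of one term. We call this the *overlap bound*.

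Write

$$X=\begin{pmatrix}a&b'\\b&D\end{pmatrix},$$

and let $D^\circ$ be the traceless part of $D$.

**Lemma 2.** *If $\psi$ is bounded, then $a$ and $d^{-1}\operatorname{Tr}D$ have variance $o(mn)$, and*

$$E\|D^\circ\|_{\rm HS}^2=m^2n(1-\kappa)^2(V+o(1)),\qquad E|b|^2=mn(1-\kappa)^2(\psi V_c+o(1)).$$

**Proof:** *The corner.* We have $a=\sum s_j(\xi_j^2-1)+\sum s_j$. The first sum is a martingale with variance $O(n)$. The second has variance $o(kn)$ by the overlap bound.

*The lower block.* Put $D_0=\sum\rho_j\rho_j'$. Then

$$D-D_0=-\sum(\rho_j\delta_j'+\delta_j\rho_j')+\sum\delta_j\delta_j'.$$

The first sum is a martingale with Hilbert–Schmidt variance $O(nml\kappa)$. The second has variance $O(nk(l\kappa\psi)^2)=O(nml)$, by the overlap bound and (11). Both are $o(m^2n)$. With $p=d-k$, the $|\rho_j|^2$ are independent $\chi^2_p$ variables. This proves the assertion about the trace, and it remains to find the variance of $D_0$.

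By stationarity, consider markers $0$ and $s$, with $1\le s\le k$. Let $\mathcal I=\{s-k,\dots,-1\}$ be the intersection of their windows. The component of $z_0$ orthogonal to $\{z_i:i\in\mathcal I\}$ is $\rho_0+\pi$, where $\pi$ lies in the span of the window of $0$. Given the past, $\rho_0$ and $\pi$ are independent standard Gaussians on orthogonal spaces of dimensions $p$ and $s$.

Now $E(\rho_0'\rho_s)^2$ is the expected squared length of $\rho_0$ after projection off $z_{s-k},\dots,z_{s-1}$. Projection off the vectors up to $z_0$ leaves squared length $|\rho_0|^2|\pi|^2/(|\rho_0|^2+|\pi|^2)$, whose mean is $ps/(p+s+2)$. Projection off the remaining $s-1$ independent vectors multiplies this mean by $p/(p+s-1)$. Since $E\rho_j\rho_j'=(p/d)I$,

$$E\|D_0-ED_0\|_{\rm HS}^2=n\Big(p(p+2)-\frac{p^2}d\Big)+2p^2\sum_{s=1}^k(n-s)\Big(\frac{s}{(p+s+2)(p+s-1)}-\frac1d\Big).$$

Comparison with $\int_0^k s(p+s)^{-2}ds=\log(d/p)-k/d$ shows that this is $np^2(V+o(1))$.

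*The border.* Put $b^{(1)}=\sum e_j\rho_j$ and $b^{(2)}=\sum h_j$. By (8),

$$b-\sqrt l\,\bar q\,\big(b^{(1)}-c\,b^{(2)}\big)=\sqrt l\sum(q_j-\bar q)e_j\rho_j-\sqrt l\sum s_j(\xi_j^2-1)h_j-\sqrt l\sum(s_j-\bar s)h_j .$$

The first two terms on the right are martingales, with second moments $o(mn)$ and $O(nl\kappa)$. The third has mean zero by rotation invariance. By the overlap bound its second moment is $o(nkl\kappa\psi^2)$, which is $o(mn)$ by (11). So all three are negligible.

For $|\mathcal I|=i$, the mean of an inverse Wishart matrix gives $E|h_{\mathcal I}|^2=i/(d-i-1)$. If $\mathcal I\subset\mathcal J$, then $h_{\mathcal I}$ is the projection of $h_{\mathcal J}$ onto the span of $\{z_i:i\in\mathcal I\}$. Reflecting the other $z_i$ in this span shows that $h_{\mathcal I}$ is also the conditional mean of $h_{\mathcal J}$ given the markers in $\mathcal I$.

The vectors $h_0$ and $h_s$ are conditionally independent given the intersection of their windows. Therefore $Eh_0'h_s=(k-s)/(p+s-1)$ for $0\le s\le k$, and it is zero for $s>k$. Summation by the trapezoid rule gives

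$$E|b^{(2)}|^2\sim2n\int_0^k\frac{x\,dx}{m-x}=2mn\kappa^2\phi .$$

Also $E|b^{(1)}|^2=np(d-1)/(p-1)\sim mn$.

The cross term $E[e_0\rho_0'h_s]$ vanishes unless $1\le s\le k$. For such $s$, use $\mathcal I$ and $\pi$ as above and put $\tilde e=u_0-h_{\mathcal I}'z_0$. The conditional mean of $h_s$ given the markers up to $0$ is

$$h_{\mathcal I\cup\{0\}}=h_{\mathcal I}+\tilde e\,\frac{\rho_0+\pi}{|\rho_0+\pi|^2}.$$

We have $\rho_0'h_{\mathcal I}=0$ and $e_0=\tilde e-(h_0-h_{\mathcal I})'\pi$. Given the past, $\tilde e$ is centered and independent of $(\rho_0,\pi)$. Hence

$$E[e_0\rho_0'h_s]=E\tilde e^2\cdot\frac p{p+s}=\frac{(d-1)p}{(p+s-1)(p+s)}.$$

The sum over $s$ telescopes to $k(d-1)/d$, so $E\,b^{(1)\prime}b^{(2)}\sim mn\kappa$. Since $c\kappa\le1$, we conclude that $E|b^{(1)}-cb^{(2)}|^2=mn(V_c+o(1))$. ∎

For an interval $\mathcal I$ of markers, let $X_{\mathcal I}$ and $D_{\mathcal I}$ denote the sums restricted to $\mathcal I$.

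**Lemma 3.** *If $|\mathcal I|\le m$, then $E\|D_{\mathcal I}\|^4\le C(m+l\psi)^4$. If $\psi$ is bounded and $|\mathcal I|\ge m$, then $E\|X_{\mathcal I}-EX_{\mathcal I}\|^4\le C(m|\mathcal I|)^2$.*

**Proof:** For the first claim we may take $|\mathcal I|=m$. Let $\omega$ and $(\gamma_j)$ be unit vectors. The martingale $\sum\gamma_j\omega'\rho_j$ has conditionally Gaussian increments with variances at most $\gamma_j^2$, so it is sub-Gaussian. A net argument gives $E\|\sum\rho_j\rho_j'\|^4\le Cm^4$. It remains to bound $\Omega=\sum\delta_j\delta_j'$.

Suppose $k\le m^{1/3}$. By invariance and (11), $\|E\Omega\|\le Cl\kappa\psi$. Split the sum into residue classes modulo $k+1$, each with independent terms. The Marcinkiewicz–Zygmund inequality in Hilbert space then bounds the $L^4$ norm of $\|\Omega-E\Omega\|_{\rm HS}$ by $C\sqrt{mk}\,l\kappa\psi\le Cl\psi$.

Suppose $k>m^{1/3}$. Divide $\mathcal I$ into consecutive groups of $k$ markers, the last possibly shorter. Let $\mathbf Z$ contain all the $z_i$ in the windows involved. Outside an event of probability $Cme^{-k/C}$, all of the following hold:

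- $\|\mathbf Z\|^2\le Cm$;
- in each window, the matrix $Z$ has least singular value at least $\sqrt m/C$, and $|h_j|^2\ge\kappa/C$;
- $\sum\xi_j^2\le2k$ in each group.

Since $lq_j|h_j|^2\le1$, we then have $|\delta_j|^2\le e_j^2/|h_j|^2\le C\xi_j^2/\kappa$. Each $\delta_j$ lies in the span of its window. So the matrix with columns $\delta_j$ is $\mathbf ZL$, where column $j$ of $L$ is supported on the window of $j$ and has squared length at most $C\xi_j^2/k$.

Each group of columns of $L$ therefore has bounded Hilbert–Schmidt norm, and nonadjacent groups have disjoint supports. Thus $\|L\|\le C$ and $\|\Omega\|\le Cm$. The exceptional event contributes negligibly, by (11) and Cauchy–Schwarz.

For the second claim, cut $\mathcal I$ into blocks of length $m$, the last possibly shorter. Treat odd and even blocks separately, so that the blocks are independent. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So each block of markers contributes a matrix whose norm is $O(m)$ in $L^4$. The Marcinkiewicz–Zygmund inequality now handles $a$, $b$ and $d^{-1}\operatorname{Tr}D$.

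The traceless lower blocks $H_i$ are orthogonally invariant. Condition on their spectra. By concentration on the sphere, $\omega'(\sum H_i)\omega$ is sub-Gaussian with variance proxy $C\sum\|H_i\|^2/d$ for each unit $\omega$. A net argument gives

$$E\Big\|\sum H_i\Big\|^4\le CE\Big(\sum\|H_i\|^2\Big)^2\le C(m|\mathcal I|)^2 .\qquad ∎$$

**Proof of Theorem 2:** Assume first that $\mu\to\mu_0$ is finite. Then $\tilde l\to1$, and so $\psi\to1$.

*Step 1: the range of $w_0$.* We use the identity

$$1-\psi^{-1/2}=(1-l^{-1/2})(1-\kappa-\kappa\sqrt l).$$

Along a subsequence, either $l\to1$ or $\kappa\sqrt l\to1-\kappa_0$. In the first case $w_0=1$. In the second, $\kappa_0\le1/2$ and $c\kappa\to1-\kappa_0$, so $w_0$ is the value of $w_*$ at $\kappa_0$. On $[0,1/2]$ we have $1/2\le\phi<1$. The upper bound gives $w_*\le1$, and the lower bound gives $V_c\ge(1-c\kappa)^2\ge0$.

*Step 2: independent summands.* Let $N=\lfloor(n/m)^{1/3}\rfloor$. Choose $N$ intervals of length $\lfloor n/N\rfloor-m$, separated by gaps of length $m$. By Lemma 3, the omitted markers contribute expected norm $O(Nm)=o(\sqrt{mn})$.

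Center each $X_{\mathcal I}$ and divide by $\beta\sqrt{mnV}$. Then remove its corner entry and the scalar part of its lower block. By Lemma 2, the sum of the removed parts tends to zero. Thus, in operator norm,

$$W=\mu vv'+\sum_{i=1}^NA_i+o_P(1),\qquad A_i=\begin{pmatrix}0&b_i'\\b_i&D_i\end{pmatrix},\qquad \operatorname{Tr}D_i=0.$$

The $A_i$ are independent, identically distributed, centered, and invariant under orthogonal maps fixing $v$. Lemmas 2 and 3, applied to the intervals, give

$$E\|A_i\|^4\le CN^{-2},\qquad NE|b_i|^2\to w_0,\qquad NE\|D_i\|_{\rm HS}^2/d\to1.\tag{12}$$

Lemma 3 also gives $\|W\|=O_P(1)$.

*Step 3: resolvents.* Let $\tilde A_i$ be independent Gaussian matrices with the same mean and covariance as $A_i$. Invariance determines this covariance. The border is isotropic and uncorrelated with the lower block. The lower block has the covariance of a traceless Gaussian orthogonal ensemble, because the traceless symmetric matrices form an irreducible representation. In particular $E\|\tilde A_i\|^3\le CN^{-3/2}$.

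Let $G(\lambda)=(\lambda-\sqrt{\lambda^2-4})/2$ be the Stieltjes transform of the semicircle law. For $H=\mu vv'+\sum\tilde A_i$ and nonreal $\lambda$, Wigner's theorem and the Schur complement formula give

$$\frac1m\operatorname{Tr}(\lambda-H)^{-1}\to G(\lambda),\qquad v'(\lambda-H)^{-1}v\to\frac1{\lambda-\mu_0-w_0G(\lambda)}.\tag{13}$$

This is the bordered Gaussian ensemble, whose complex version is studied in [11].

Replace the $\tilde A_i$ by the $A_i$ one at a time, following Lindeberg's method as in [12]. The squared distance of either quantity in (13) from its limit is a bounded function of $H$. Its third derivative in a direction $A$ is $O(\|A\|^3)$. Taylor's formula and (12) bound the total change in its expectation by $O(N^{-1/2})$. So (13) holds for $W$.

The semicircle law follows. Together with $\|W\|=O_P(1)$, it gives $m^{-1}\operatorname{Tr}W\to0$ and $m^{-1}\operatorname{Tr}W^2\to1$. Substituting (9) into $\hat n$ completes assertion 1.

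*Step 4: the lower block has no outliers.* We use averaged spherical integrals, an idea taken from Guionnet and Husson [13]. For a symmetric $d\times d$ matrix $H$, put

$$\mathcal S(H)=\int\exp\big(\tfrac d2\,\omega'H\omega\big)\,d\omega,$$

with the uniform probability measure on the unit sphere.

We need the following case of a theorem of Guionnet and Maïda [14, Theorem 1.6 of the arXiv version]. Suppose a deterministic sequence $H$ has the semicircle as its limiting spectral law. Suppose its extreme eigenvalues have finite limits, the upper one being $\lambda\ge2$. Then

$$\frac1d\log\mathcal S(H)\to\frac{\lambda-1}2-\frac12\int_{-2}^2\log(\lambda-x)\frac{\sqrt{4-x^2}}{2\pi}\,dx.\tag{14}$$

The right side equals $1/4$ at $\lambda=2$. It is strictly increasing, since its derivative is $(1-G(\lambda))/2$.

Now let $H$ be traceless with $\|H\|<1$, and let $g$ be a standard Gaussian vector. Jensen's inequality in the radial variable gives

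$$\mathcal S(H)\le Ee^{g'Hg/2}=\det(I-H)^{-1/2}\le\exp\frac{\|H\|_{\rm HS}^2}{4(1-\|H\|)}.$$

By (12), $\max\|D_i\|\to0$ and $\sum\|D_i\|_{\rm HS}^2/d\to1$ in probability. Given the spectra of the $D_i$, independence and invariance show that the mean of $\mathcal S(\sum D_i)$ is $\prod\mathcal S(D_i)$. Markov's inequality therefore gives

$$\frac1d\log\mathcal S\Big(\sum D_i\Big)\le\frac14+o_P(1).$$

The matrix $\sum D_i$ has tight norm and, by interlacing, a semicircular limit. Applying (14) along subsequences forces its largest eigenvalue to tend to 2. The same argument applies to $-\sum D_i$.

*Step 5: the extreme eigenvectors.* Fix $\varepsilon>0$. By Step 4 and interlacing, with probability tending to one $W$ has at most one eigenvalue above $2+\varepsilon$.

By (13), the spectral measure of $W$ at $v$ converges weakly to the measure with transform $1/(\lambda-\mu_0-w_0G(\lambda))$. On $(2,\infty)$, the function $\lambda-w_0G(\lambda)$ increases from $2-w_0$.

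If $\mu_0>2-w_0$, the limiting measure has exactly one atom in $(2,\infty)$. Substituting $\lambda=\zeta+1/\zeta$ gives $G=1/\zeta$ and the quadratic in assertion 3. The mass of the atom is

$$\Big(1-w_0\frac{dG}{d\lambda}\Big)^{-1}=\frac{\zeta^2-1}{\zeta^2-1+w_0}.$$

Only one eigenvalue can supply this mass, so assertion 3 follows.

If $\mu_0<2-w_0$, the limiting measure has no mass on $[2,\infty)$. An eigenvector with eigenvalue $\lambda\ge2+\varepsilon$ would be proportional to $(1,(\lambda-D_W)^{-1}b_W)$, where $b_W$ and $D_W$ are the blocks of $W$. By Step 4, with probability tending to one its squared overlap with $v$ would be at least $(1+4\|W\|^2/\varepsilon^2)^{-1}$. This contradicts weak convergence. Hence $\lambda_1\to2$, and the absence of an atom at 2 gives $(v'\hat v)^2\to0$.

Steps 3–5 apply equally to $-W$.

*Step 6: infinite $\mu$.* Pass to a subsequence on which $\psi$ is bounded or tends to infinity.

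If $\psi$ is bounded, Lemma 3 gives $\|W-\mu vv'\|=O_P(1)$. So the top eigenvector aligns with $v$ when $\mu\to+\infty$, and the bottom one does when $\mu\to-\infty$.

If $\psi\to\infty$, then $\mu\to+\infty$ and $a/(n\bar s)\to1$. Lemma 3 gives $E\|D\|\le C(n/m)(m+l\psi)=o(n\psi)$. Since $|b|^2\le a\|D\|$, we have $\|X/a-vv'\|\to0$. ∎

### Genotype Data

Consider a fixed number $K\ge2$ of populations, each contributing at least $\epsilon_0m$ individuals. Let $\Pi$ be the $m\times K$ membership matrix.

Marker $j$ has a fixed ancestral frequency $P_j\in[\epsilon_0,1-\epsilon_0]$. Its vector of population frequencies is

$$P_j\mathbf 1+\sqrt{P_j(1-P_j)}\,B^{1/2}\eta_j,$$

where $B$ is positive semidefinite. The $\eta_j$ are independent and uniformly bounded, with mean zero and identity covariance. Given the frequencies, genotypes are independent binomials with two trials. This is the drift model of [1], with bounded increments.

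Center and normalize the columns by Equations 1–3 of [1], and form $X$. All operators below act on $\mathbf 1^\perp$. Let $\Sigma$ be the compression of $I+2\Pi B\Pi'$ to this space. For two equal populations and $B=FI$, it is $I+mFvv'$ as before.

**Theorem 3.** *Suppose $m\to\infty$, $\|B\|\to0$, $k/\log m\to\infty$, $n/(m\log m)\to\infty$ and $\log n=o(m)$. With $\Theta=I+\psi(\Sigma)$,*

$$\Big\|\Theta^{-1/2}\Big(\frac{X}{2n(1-\kappa)}-\psi(\Sigma)\Big)\Theta^{-1/2}\Big\|\to0\quad\text{in probability.}$$

In particular, if $\psi(\Sigma)$ is bounded, then $X/(2n(1-\kappa))-\psi(\Sigma)$ tends to zero in norm. Any axis whose eigenvalue under $\psi$ stays separated from the others is then recovered, in the position given by (7).

**Proof:** *Reduction.* Let $x_j$ be the centered genotype column divided by $\sqrt{2P_j(1-P_j)}$. By Hoeffding's inequality and $\log n=o(m)$, the actual columns are $\sqrt2(1+o_P(1))x_j$, uniformly in $j$. Rescaling columns does not change any window span. It is therefore enough to prove the claim for $\sum r_jr_j'/(n(1-\kappa))$, formed from the $x_j$.

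The vector $x_j$ is the projection onto $\mathbf 1^\perp$ of $\sqrt2\,\Pi B^{1/2}\eta_j+\nu_j$. Given $\eta_j$, the entries of $\nu_j$ are independent, centered and bounded, with variances $1+O(\|B\|^{1/2})$. Unconditionally, the variance of an entry in population $i$ is $1-B_{ii}$. Thus

$$(1-\|B\|)\Sigma\preceq Ex_jx_j'\preceq\Sigma.\tag{15}$$

Split $\mathbf 1^\perp$ into vectors constant on populations and within-population contrasts. Then $\Sigma=\Lambda\oplus I$ with $\|\Lambda\|=o(m)$. Write $x_j=(\Lambda^{1/2}u_j,z_j)$. The vectors $(u_j,z_j)$ are uniformly sub-Gaussian, with covariance $I+o(1)$.

*One window.* Add the columns of a window one at a time. After $i$ columns, let $U_i$ and $Z_i$ collect their two parts. Let $Q^{(i)}$ project off $Z_i$ within the contrast space, and put

$$h_i=Z_i(Z_i'Z_i)^{-1}U_i',\qquad T_i=h_i'h_i .$$

For the next column $(u,z)$, put $\rho=Q^{(i)}z$ and $e=u-h_i'z$. Provided $\rho\ne0$, we have $h_{i+1}=h_i+\rho e'/|\rho|^2$. Hence

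$$T_{i+1}=T_i+\frac{ee'}{|\rho|^2},\qquad Q^{(i+1)}=Q^{(i)}-\frac{\rho\rho'}{|\rho|^2}.\tag{16}$$

Apply the Hanson–Wright inequality [15], conditionally on the new $\eta$. Outside probability $Cme^{-\sqrt m/C}$, every step satisfies

$$|\rho|^2=(m-i)\big(1+O(\|B\|^{1/2}+m^{-1/4})\big).$$

Stop the recursion if this fails.

Given the previous columns, $Eee'=(1+o(1))(I+T_i)$ in the semidefinite order, and $|e|^2/\operatorname{Tr}(I+T_i)$ is uniformly subexponential. The sum of these $k$ ratios is at most $Ck$ outside probability $e^{-k/C}$. Iterating (16) then gives $\operatorname{Tr}T_k\le K(e^{Ck/m}-1)\le C\kappa$.

In the other direction, $T_k\succeq U_kU_k'/\|Z_k\|^2\succeq(\kappa/C)I$ outside probability $Ce^{-k/C}$. Let $\mathcal G$ be the event that the estimates for $|\rho|^2$ and these two bounds on $T=T_k$ hold. For large $m$, its complement has probability at most $m^{-3}$.

Stop the recursion also when $\operatorname{Tr}T_i$ exceeds a large constant. The martingale $\sum(ee'-E[ee'\mid\text{past}])/(m-i)$ then has maximum $O_P(\sqrt k/m)=o_P(\kappa)$. Consequently, uniformly in $i\le k$,

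$$T_i=\sum_{s<i}\frac{I+T_s}{m-s}+o_P(\kappa).$$

Without the error term, the solution is $iI/(m+1-i)$. Gronwall's inequality gives $T=tI+o_P(\kappa)$.

For a fixed unit contrast $\omega$, the same argument applied to $\gamma_i=\omega'Q^{(i)}\omega$ gives

$$\gamma_i=1-\sum_{s<i}\frac{\gamma_s}{m-s}+o_P(1),$$

so $\gamma_k=1-\kappa+o_P(1)$. These estimates are uniform in $\omega$ and in the window. Hence $\|EQ^{(k)}-(1-\kappa)I\|\to0$ on the contrast space.

*The mean.* On $\mathcal G$, Lemma 1 with $J=h_k\Lambda^{1/2}$ gives

$$Q\Sigma Q=(0\oplus Q^{(k)})+\binom I{-J}S\binom I{-J}',\qquad S=q(\Lambda+J'J)q .$$

Put $\mathcal E=(\Lambda^{-1}+tI)(\Lambda^{-1}+T)^{-1}$. Then $q\Lambda^{1/2}=(1-\kappa)\psi(\Lambda)^{1/2}\mathcal E$, and so

$$S=(1-\kappa)^2\,\psi(\Lambda)^{1/2}\,\mathcal E(I+T)\mathcal E'\,\psi(\Lambda)^{1/2}.$$

On $\mathcal G$ we have $\|\mathcal E-I\|\le C\|T-tI\|/\kappa$. So $\mathcal E(I+T)\mathcal E'$ is bounded there, and differs from $(1-\kappa)^{-1}I$ by $o_P(1)$. Moreover

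$$\|JSJ'\|\le C/\kappa,\qquad \operatorname{Tr}JSJ'\le K(\|\Lambda\|+1)=o(m).$$

The first bound uses $Jq\Lambda^{1/2}=h_k(\Lambda^{-1}+T)^{-1}$. The second uses $\|Jq\|\le1$ and $\|JqJ'\|\le1$.

Permutations of individuals within populations preserve the law of the data and the event $\mathcal G$. The off-diagonal blocks therefore have mean zero, and $E[JSJ'1_{\mathcal G}]$ is scalar on the contrasts of each population. Each such space has dimension of order $m$, so these scalars are $o(1)$. Off $\mathcal G$ we use $\|Q\Sigma Q\|\le m$. Altogether, uniformly in $j$,

$$\big\|\Theta^{-1/2}\big(E[Q_j\Sigma Q_j]-(1-\kappa)\psi(\Sigma)\big)\Theta^{-1/2}\big\|\to0.\tag{17}$$

*Concentration.* We use the matrix Freedman inequality [16]. Suppose a symmetric matrix martingale of dimension at most $m$ starts at zero and has increments of norm at most $R$. The probability that it reaches norm $s$, while its predictable quadratic variation has norm at most $\sigma^2$, is at most $2m\exp(-s^2/(2\sigma^2+2Rs/3))$.

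Put $Y_j=\Theta^{-1/2}Q_j\Sigma Q_j\Theta^{-1/2}$. On the event $\mathcal G_j$ for its window, $0\preceq Y_j\preceq(C/\kappa)I$. Also $\|EY_j\|\le C$.

Within a residue class modulo $k$, the matrices $Y_j1_{\mathcal G_j}$ are independent. For fixed $\varepsilon\in(0,1)$, their centered sum has norm above $\varepsilon n/k$ with probability at most $2m\exp(-\varepsilon^2n/(Cm))$. A union bound over the $k$ classes still tends to zero. The terms off $\mathcal G_j$ have total expected norm at most $nm^{-2}$. Hence

$$\Big\|\sum(Y_j-EY_j)\Big\|=o_P(n).\tag{18}$$

Finally, put $\tilde r_j=\Theta^{-1/2}r_j$. Genotypes are bounded, so $|\tilde r_j|^2\le Cm$. By (15), the conditional mean of $\tilde r_j\tilde r_j'$ lies between $(1-\|B\|)Y_j$ and $Y_j$.

The martingale formed by subtracting these means has increments of norm $O(m)$. Its predictable quadratic variation is at most $Cm\sum Y_j$, which has norm at most $Cmn$ with probability tending to one. By Freedman's inequality, the martingale has norm $o_P(n)$. Together with (17) and (18), this proves the theorem. ∎
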